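# The Price of the Horizon in Linear Markov Decision Processes with General Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Horizon-free regret bounds depend on the planning horizon $H$ only through logarithmic factors. For tabular and linear mixture Markov decision processes (MDPs) with a time-homogeneous kernel, they hold even when the known reward changes from step to step. For linear MDPs they are known only for nonnegative, time-homogeneous rewards. We determine what happens without this restriction.

First, horizon-free learning is impossible. With one known terminal reward, or with a time-homogeneous reward of both signs, the regret over $K$ episodes is at least of order $\min\{K,e^{\Omega(\sqrt{\log H})}\sqrt K\}$, already in dimension $d=\mathrm{polylog}(H)$. Second, this is tight up to the constant in the exponent. A polynomial-time algorithm has regret $\widetilde O(\mathrm{poly}(d)\,e^{O(\sqrt{\log H})}\sqrt K)$ for arbitrary known step-dependent rewards with bounded absolute total. The proofs rest on (1) a family of Cantor-like schedules, each of which suits only one type of action, and (2) a total variation bound for value functions that needs no monotonicity.

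## 1 Introduction

In episodic reinforcement learning (RL), a learner acts in an unknown MDP for $K$ episodes of $H$ steps. Jiang and Agarwal (2018) asked whether a long horizon makes learning harder once the total reward of an episode is normalized to one.

For time-homogeneous transitions, the answer so far has been that it hardly does. Regret bounds polylogarithmic in $H$ were proved for tabular MDPs, then for linear mixture MDPs, and then for general model classes. These methods learn the kernel, so the reward may depend on the step (see, e.g., Huang et al., 2023). Their bounds grow with the complexity of the model class.

A linear MDP has far too many parameters for this approach. Zhang, Lee, Chen and Du (2024) nevertheless obtained the regret bound $\widetilde O(d^{5.5}\sqrt K+d^{6.5})$. Their key lemma is $\sum_h\|V_h^*-V_{h+1}^*\|_\infty\le 2d$. Its proof uses $V_h^*\ge V_{h+1}^*$, which holds because their reward is nonnegative and the same at every step. This excludes basic objectives, such as scoring the final state or maximizing gains minus costs. We therefore ask:

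> ***How does the regret of a linear MDP depend on the horizon when only the transition kernel is time-homogeneous?***

**Contributions.** The dependence turns out to be neither polylogarithmic nor polynomial. The assumptions used below are stated in Section 2.

**Theorem 1 (lower bound).** *There are absolute constants $c,H_0>0$ with the following property. For all $H\ge H_0$, $d\ge\log^3H$, $K\ge1$ and every algorithm, some MDP satisfying Assumptions 1 and 2 has*

$$\mathbb E\,\mathrm{Regret}(K)\ \ge\ c\,\min\Big\{K,\ 2^{\frac15\sqrt{\log_2H}}\sqrt K\Big\}.$$

*The initial state is fixed, and the rewards are known, deterministic and linear in the features. They may be required to have either of the following forms.*

- *(a) Terminal reward: $r_h\equiv0$ for $h<H$, and $r_H$ is a function of the state with values in $[0,1]$.*
- *(b) Signed reward: $r_h=r$ for all $h$, and $\sum_h|r(s_h,a_h)|\le1$ on every trajectory.*

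**Theorem 2 (upper bound).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Regret}(K)=\widetilde O\Big(d^{10}\,2^{8\sqrt{\log_2H}}\sqrt K\Big).$$

*It uses $O(K^2H^2|\mathcal A|d^2)$ arithmetic operations.*

Hence, for $\log^3H\le d\le 2^{\sqrt{\log_2H}}\le K\le H^{O(1)}$, the minimax expected regret is

$$\exp\big(\Theta(\sqrt{\log H})\big)\cdot\sqrt K .$$

Theorem 1 rules out every bound of the form $\mathrm{poly}(d,\log H)\,K^{1-a}$ with constant $a>0$. It shows that neither nonnegativity nor time-homogeneity of the reward can be dropped from the theorem of Zhang et al. (2024). Part (a) also separates linear MDPs from tabular and linear mixture MDPs, where a terminal reward is learned horizon-free. Theorem 2 shows that no reward sequence can force a polynomial dependence on $H$.

We have not optimized the power of $d$ or the constants $1/5$ and $8$. The constant $H_0$ is very large, and the hard instances use up to $H$ actions. Section 3 explains the ideas. Theorem 2 is proved in Appendices A and B, and Theorem 1 in Appendix C.

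### 1.1 Related Works

**Tabular MDPs.** Wang et al. (2020) gave the first sample complexity bound polylogarithmic in $H$, and Zhang et al. (2021a) obtained near-optimal regret. Li et al. (2021), Zhang et al. (2022) and Zhou et al. (2026) removed $H$ altogether. Chen (2026) showed that the minimax regret can exceed $\sqrt{|\mathcal S||\mathcal A|K}$ by an unbounded but sublogarithmic factor. That construction, like ours, lets the remaining time decide which of many hidden problems matters.

**Model-based function approximation.** Horizon-free bounds for linear mixture MDPs are due to Zhang et al. (2021b) and, with the optimal rate, to Zhou and Gu (2022). Huang et al. (2023) treat general model classes with a time-homogeneous kernel and known step-dependent rewards, which is also our protocol.

**Linear MDPs.** Jin et al. (2020) introduced the optimistic value iteration that we use. He et al. (2023) and Zhao et al. (2026) sharpened its guarantees. These results allow step-dependent rewards, but they learn every step separately and are polynomial in $H$. The closest work is Zhang et al. (2024), whose algorithm is computationally inefficient. We use a version of their variance-weighted estimator, which builds on Zhou and Gu (2022). For the problem studied here, we know of no earlier upper bound subpolynomial in $H$ and no lower bound superpolylogarithmic in $H$.

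## 2 Preliminaries

**Episodic MDPs.** The state space $\mathcal S$ and action space $\mathcal A$ are finite but arbitrarily large, and $H\ge2$. We write $x=(s,a)$ and $x_h=(s_h,a_h)$. The next-state distribution $P_x$ does not depend on the step. The rewards $r_h:\mathcal S\times\mathcal A\to[-1,1]$ are known, and they need not be linear. We set

$$V_h^\pi(s)=\mathbb E_\pi\Big[\sum_{t=h}^Hr_t(x_t)\,\Big|\,s_h=s\Big],\qquad V_h^*=\max_\pi V_h^\pi,\qquad Q_h^*(x)=r_h(x)+P_xV^*_{h+1}.$$

Step-dependent rewards must be known for the question to be interesting, since otherwise choosing when to stop is already an $H$-armed bandit. An additional unknown time-homogeneous reward is covered in Remark 1.

**The learning process.** In episode $k$, an arbitrary initial state $s_1^k$ is given and the learner executes a policy $\pi^k$. The regret is

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

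The lower bound allows randomized and history-dependent policies.

**Key assumptions.**

**Assumption 1 (bounded total reward).** *For all $h$ and $s$,*

$$U_h(s):=\max_\pi\mathbb E_\pi\Big[\sum_{t=h}^H|r_t(x_t)|\,\Big|\,s_h=s\Big]\le1 .$$

**Assumption 2 (linear transitions; Jin et al., 2020).** *There are known features $\phi(x)\in\mathbb R^d$ with $\|\phi(x)\|_2\le1$ and an unknown $\mu\in\mathbb R^{\mathcal S\times d}$ such that $P_x=\mu\phi(x)$. Moreover, $\|\mu^\top v\|_2\le\sqrt d$ whenever $\|v\|_\infty\le1$.*

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|y\|_\Lambda=\sqrt{y^\top\Lambda y}$ and $\mathbb V(P_x,v)=P_xv^2-(P_xv)^2$. The map $\mathrm{clip}$ projects onto $[-1,1]$. We set $\iota=\log(3dKH/\delta)$. The symbol $O$ hides absolute constants, and $\widetilde O$ also hides fixed powers of $\iota$.

## 3 Technique Overview

### 3.1 Technical Challenge

To avoid a polynomial factor in $H$, the learner must estimate $P_xV_{h+1}$ from samples collected at steps $t\ne h$. The noise in such a sample is the *cross variance* $\mathbb V(P_{x_t},V_{h+1})$. The law of total variance controls the terms with $t=h$, but not these.

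Zhang et al. (2024) bound cross variances by showing that $V_h$ changes slowly in $h$. With a terminal or signed reward, $\|V_h-V_{h+1}\|_\infty$ can be of order one at every step. Different steps may then need different data. The question is how many different needs a time-homogeneous kernel of rank $d$ can create.

### 3.2 Our Methods

**Technique 1: incomparable schedules.** The hard instance has $M$ hidden signs, and sign $j$ matters only on a set $B_j$ of steps. An action of type $i$ observes sign $i$ well, and observes every other sign with $M$ times more noise. It remains to force the use of type $j$ on $B_j$, although the dynamics cannot see the time.

We do this with random delays. The set $B_j$ has $R$ scales, and at each scale it is either clustered or spread out. The delays caused by type $j$ fit into the gaps of $B_j$, while every other type causes delays that cover whole clusters. There are about $2^R$ types, and the ratio between consecutive scales must exceed the number of types. This gives $H=2^{\Theta(R^2)}$ and $M=2^{\Theta(\sqrt{\log H})}$.

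**Technique 2: total variation without monotonicity.** Consider any bounded sequence with $W_h(s)\ge P_{s,a}W_{h+1}$, and let $\bar W$ be its average over about $d$ neighboring steps. We prove that, under every policy,

$$\mathbb E\sum_{t\le H}|\bar W_t(s_t)-\bar W_{t+1}(s_t)|=O(d^6\log H).$$

The reason is that a Markov kernel of rank $d$ cannot sustain an oscillation whose period is much longer than $d$. We express this as a resolvent bound and apply it to one frequency band at a time.

**Technique 3: restarting the clock.** To bound cross variances for step $h$, we follow a sampled trajectory with a fictitious clock that is reset to $h$ at each sample. A reset after a gap of length $g$ costs $\bar W_h-\bar W_{h+g}$, which Technique 2 controls.

The costs add up well among samples that are similarly dense at all time scales. With $R$ scales of ratio $\Delta=H^{1/R}$, there are at most $4^R$ density profiles, and the total loss is $\Delta^{O(1)}2^{O(R)}$. This is the same trade-off as in Technique 1.

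**Technique 4: comparing samples through a common state.** Resets are cheap only at states that are typical for step $h$. We trace each uncertain sample back to a recent state whose distribution is dominated by a fixed measure of mass $O(d)$. We then apply an eluder argument only among samples that share this state.

## 4 Algorithm

The algorithm is optimistic value iteration in which every regression uses the transitions from all steps. The techniques above appear only in its analysis. We set $\epsilon=1/(KH)$ and $\beta=C_0d^2\iota$, where $C_0$ is a large absolute constant.

**Algorithm 1 (main algorithm).** For $k=1,\dots,K$:

1. Let $\mathcal D^k$ list all earlier transitions in chronological order, and set $V_{H+1}^k=0$.
2. For $h=H,\dots,1$, let $(\theta_h^k,\Sigma_h^k)$ be the output of Algorithm 2 on $(\mathcal D^k,V_{h+1}^k)$, and set
$$b_h^k(x)=\sqrt{|\phi(x)^\top\Sigma_h^k\phi(x)|}+2\epsilon,\qquad Q_h^k(x)=r_h(x)+\phi(x)^\top\theta_h^k+b_h^k(x),$$
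$$V_h^k(s)=\mathrm{clip}\big(\max_aQ_h^k(s,a)\big).$$
3. Execute a deterministic policy $\pi^k$ that is greedy for $Q^k$.

**Algorithm 2 (estimator).** The input is a list $(x_i,s_i')_{i\le n}$ and a function $v:\mathcal S\to[-1,1]$. Put $\phi_i=\phi(x_i)$, $\Lambda_0=I$ and $\theta_0=\tilde\theta_0=0$. For $i=1,\dots,n$, compute

$$w_i=\beta\|\phi_i\|_{\Lambda_{i-1}^{-1}},\qquad \sigma_i^2=\big(\phi_i^\top\tilde\theta_{i-1}-\mathrm{clip}(\phi_i^\top\theta_{i-1})^2\big)_++4w_i+\epsilon,$$

$$\Lambda_i=\Lambda_{i-1}+\frac{\phi_i\phi_i^\top}{\sigma_i^2},\qquad \theta_i=\Lambda_i^{-1}\sum_{j\le i}\frac{v(s_j')\phi_j}{\sigma_j^2},\qquad \tilde\theta_i=\Lambda_i^{-1}\sum_{j\le i}\frac{v(s_j')^2\phi_j}{\sigma_j^2}.$$

Return $\theta_n$ and $\beta^2\Lambda_n^{-1}$, with every entry rounded to the nearest multiple of $\epsilon^2/d$.

The rounding keeps all value functions in a finite class. With rank-one updates, each of the $KH$ calls costs $O(KH|\mathcal A|d^2)$ operations.

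## A Technical Lemmas

### A.1 Three Facts from Linear Algebra

The first two lemmas are standard. They come from barycentric spanners (Awerbuch and Kleinberg, 2008) and from the eluder dimension of linear classes (Russo and Van Roy, 2013).

**Lemma 1.** $\sum_s\max_xP_x(s)\le d$.

*Proof.* Among the vectors $P_x$, choose a basis $P_{x_1},\dots,P_{x_{d'}}$ of their span with maximal volume. Here $d'\le d$. By Cramer's rule, every $P_x$ is a combination of the basis with coefficients in $[-1,1]$. Hence $P_x(s)\le\sum_iP_{x_i}(s)$. ∎

**Lemma 2.** *Let $u>0$ and $(3/2)^n>(1+n\beta^2/u^2)^d$. Suppose that $\|\phi_j\|_2\le1$, $\Lambda_j\succeq I$ and $\beta\|\phi_j\|_{\Lambda_j^{-1}}\ge u$ for all $j\in[n]$. Then $\beta\|\phi_i\|_{\Lambda_j^{-1}}\ge u/\sqrt n$ for some $i<j$.*

*Proof.* Suppose not, and put $y_j=\beta\Lambda_j^{-1}\phi_j/\|\phi_j\|_{\Lambda_j^{-1}}$. Then $\|y_j\|_2\le\beta$, $y_j^\top\phi_j\ge u$, and $|y_j^\top\phi_i|<u/\sqrt n$ for $i<j$.

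Let $M_j=(u/\beta)^2I+\sum_{i<j}\phi_i\phi_i^\top$. We have $\|y_j\|^2_{M_j}\le2u^2$, so $\|\phi_j\|^2_{M_j^{-1}}\ge1/2$ by Cauchy–Schwarz. Therefore $(3/2)^n\le\det M_{n+1}/\det M_1\le(1+n\beta^2/u^2)^d$, a contradiction. ∎

Dmitriev and Dynkin (1946) confined the eigenvalues of a stochastic matrix near $1$ to a sector determined by its order. We need a resolvent bound of the same flavor in terms of the rank.

**Lemma 3.** *Let $Q$ be a nonnegative square matrix with rank at most $d$ and row sums at most $1$. For $0<|\omega|\le1/d$,*

$$\|(I-e^{i\omega}Q)^{-1}\|_{\infty\to\infty}\le 32\pi d^2/|\omega|.$$

*Proof.* Let $\|f\|_\infty=1$ and $\varepsilon=\|f-e^{i\omega}Qf\|_\infty$. After multiplying $f$ by a phase, we may assume that $f(s)=1$ for some $s$. Telescoping gives $\|f-e^{in\omega}Q^nf\|_\infty\le n\varepsilon$. Hence

$$\sum_yQ^n(s,y)\,\mathrm{Re}\big(e^{in\omega}f(y)\big)\ge1-n\varepsilon .$$

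Put $\alpha=\pi/(2d+2)$ and $E_n=\{y:\mathrm{Re}(e^{in\omega}f(y))>\cos\alpha\}$. Since $Q^n(s,\cdot)$ has mass at most one and $1-\cos\alpha\ge1/(8d^2)$, we get

$$1-Q^n(s,E_n)\le8d^2n\varepsilon. \tag{1}$$

As $|\omega|\le2\alpha$, there is an integer $n_1$ with $2\alpha\le n_1|\omega|\le4\alpha$. Consider the $d+1$ values $n=n_1,2n_1,\dots,(d+1)n_1$. All are at most $2\pi/|\omega|$, and the angles $n\omega$ are pairwise at circular distance at least $2\alpha$. On $E_n$, the argument of $f$ is at distance less than $\alpha$ from $-n\omega$. So these $d+1$ sets are disjoint.

If $\varepsilon<|\omega|/(32\pi d^2)$, then (1) gives $Q^n(s,E_n)>1/2$ for each of these $n$. The matrix $(Q^n(s,E_{n'}))_{n,n'}$ is then strictly diagonally dominant, so the $d+1$ vectors $Q^n(s,\cdot)$ are linearly independent. They lie in the row space of $Q$, which is impossible. ∎

### A.2 Potentials

A *potential* is a sequence $W=(W_h)_{h\in\mathbb Z}$ of functions $\mathcal S\to[0,1]$ that is identically $1$ for all sufficiently small $h$, identically $0$ for all sufficiently large $h$, and has nonnegative *drift*

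$$A_h(s,a):=W_h(s)-P_{s,a}W_{h+1}\ge0 .$$

Every shift $(W_{h+j})_h$ of a potential is a potential, because the kernel is time-homogeneous.

In this subsection, $(x_t)_{t\ge1}$ is the trajectory of an arbitrary deterministic Markov policy from an arbitrary state. A policy with horizon $H$ is extended arbitrarily to later steps. We write $\mathcal F_t=\sigma(s_1,\dots,s_t)$. Telescoping gives

$$\sum_{t\ge1}\mathbb E\,A_{t+j}(x_t)\le1\qquad\text{for every }j\in\mathbb Z. \tag{2}$$

For a smooth function $f(\omega)=\sum_jf_je^{ij\omega}$ on the circle $[-\pi,\pi]$, define the filter $(f\star W)_h=\sum_jf_jW_{h+j}$.

Fix a smooth even function $g\ge0$ supported in $[-\frac12,\frac12]$ with $\int g^2=1$. Let $\chi(\omega)=(g*g)(d\omega)$. This function is supported in $|\omega|\le1/d$, and its Fourier coefficients satisfy

$$\chi_j=\frac1{2\pi d}\Big(\int g(y)\cos(jy/d)\,\mathrm dy\Big)^2\ge0,\qquad\sum_j\chi_j=\chi(0)=1,\qquad\frac1{\chi_0}=O(d).$$

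Put $\bar W=\chi\star W$. It takes values in $[0,1]$. Its drift $\bar A=\chi\star A$ satisfies (2), and

$$0\le A_h\le O(d)\,\bar A_h. \tag{3}$$

**Lemma 4 (total variation).** *For every potential and every $T\ge1$,*

$$\sum_{t=1}^T\mathbb E\,\big|\bar W_t(s_t)-\bar W_{t+1}(s_t)\big|=O\big(d^6\log(2T)\big).$$

*Proof.* Let $Y_h=W_h-W_{h+1}$, so that $\bar W_h-\bar W_{h+1}=(\chi\star Y)_h$. Both $Y_h$ and $A_h$ vanish for all but finitely many $h$.

We use the following fact, obtained by integrating by parts twice. If a smooth scalar or operator-valued function $G$ is supported in $|\omega|\le2/D$ and satisfies $\|G\|\le a$ and $\|G''\|\le ab^2$, then its Fourier coefficients satisfy

$$\|G_j\|\le (a/D)\min\{1,b^2/j^2\}. \tag{4}$$

*Step 1: frequency bands.* Fix a smooth function $\psi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Let $D_*=2^{\lceil\log_2T\rceil}d$. Then

$$\chi=f_*+\sum_{D\in\{d,2d,\dots,D_*/2\}}f_D,$$

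where $f_*(\omega)=\chi(\omega)\psi(D_*\omega)$ and $f_D(\omega)=\chi(\omega)\big(\psi(D\omega)-\psi(2D\omega)\big)$.

By (4), the Fourier coefficients of $f_*(\omega)(1-e^{i\omega})$ have absolute sum $O(1/D_*)$. Since $0\le W\le 1$, we get $|f_*\star Y|=O(1/D_*)$ pointwise. This part contributes $O(1)$ in total.

There are $\lceil\log_2T\rceil$ other bands. It therefore suffices to fix $D$, put $Z=f_D\star Y$, and prove that

$$\sum_{t\ge1}\mathbb E|Z_t(s_t)|=O(d^6). \tag{5}$$

Note that $f_D$ is supported where $1/(2D)\le|\omega|\le\min\{2/D,1/d\}$.

*Step 2: a local stationary policy.* Let $L=1000d^2D$, and partition the positive integers into intervals of length $L$. For one such interval $I$, define

$$\nu(s,a)=\sum_{t\ge1}e^{-\mathrm{dist}(t,I)/L}\,\mathbb P(x_t=(s,a)),\qquad\nu(s)=\sum_a\nu(s,a).$$

On the support of $\nu$, let $P^\circ$ and $A_h^\circ$ be the averages of $P_{s,a}$ and $A_h(s,a)$ under the action distribution $\nu(s,a)/\nu(s)$.

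The weights of consecutive times differ by a factor of at most $e^{1/L}$, so $\nu P^\circ\le e^{1/L}\nu$. In particular, the support of $\nu$ is closed under $P^\circ$, and on it

$$W_h=P^\circ W_{h+1}+A_h^\circ .$$

From now on, $\|\cdot\|$ is the norm of $L^1(\nu)$ or the induced operator norm. The adjoint of $P^\circ$, acting on $L^\infty$, is the matrix $Q(s',s)=\nu(s)P^\circ(s,s')/\nu(s')$. It is nonnegative, has rank at most $d$, and has row sums at most $e^{1/L}$.

On the support of $f_D$, Lemma 3 bounds the resolvent of $e^{-1/L}Q$ by $202d^2D$. The matrix $Q$ differs from $e^{-1/L}Q$ by at most $2/L$ in norm. A Neumann series then shows that $\mathcal R(\omega)=(I-e^{i\omega}P^\circ)^{-1}$ satisfies $\|\mathcal R(\omega)\|\le L$ there. Since $\mathcal R'=ie^{i\omega}\mathcal RP^\circ\mathcal R$, the $n$-th derivative of $\mathcal R$ has norm $O(L^{n+1})$ for $n\le2$.

*Step 3: the band is controlled by the drift.* Write $\hat Y(\omega)=\sum_hY_he^{-ih\omega}$, and define $\hat A^\circ$ likewise. The recursion for $W$ gives $\hat Y=(1-e^{i\omega})\mathcal R\hat A^\circ$ on the support of $f_D$. For $q\in\{0,1\}$, set

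$$G^q(\omega)=f_D(\omega)(1-e^{i\omega})^{1+q}\,\mathcal R(\omega).$$

Then, on the support of $\nu$,

$$Z_h=\sum_jG_j^0A^\circ_{h+j},\qquad Z_h-Z_{h+1}=\sum_jG_j^1A^\circ_{h+j}.$$

The bound (4) applies to $G^q$ with $a=O(LD^{-1-q})$ and $b=L$. Hence $\|G_j^0\|/L+\|G_j^1\|\le \gamma_j$ for numbers $\gamma_j$ that do not depend on $I$ and satisfy $\sum_j\gamma_j=O(L^2/D^3)$.

We have $\sum_{t\in I}\mathbb P(s_t=s)\le\nu(s)$. Also, the maximum of a sequence is at most its average plus its total variation. Therefore

$$\sum_{t\in I}\mathbb E|Z_t(s_t)|\le\Big\|\max_{h\in I}|Z_h|\Big\|\le\sum_{h\in I}\Big(\frac{\|Z_h\|}L+\|Z_h-Z_{h+1}\|\Big)\le\sum_j\gamma_j\sum_{h\in I}\|A^\circ_{h+j}\|.$$

For $h\in I$,

$$\|A^\circ_{h+j}\|\le\sum_{t\ge1}e^{1-|t-h|/L}\,\mathbb E\,A_{h+j}(x_t).$$

Sum the right side over all $h\ge1$, group the terms by the value of $h-t$, and apply (2) to each group. The result is $O(L)$ for every $j$. Summing over $I$ now bounds the left side of (5) by $O(L^3/D^3)=O(d^6)$. ∎

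For an integer $D\ge1$, a *$D$-cell* is an interval $\{(i-1)D+1,\dots,iD\}$ with $i\ge1$. Define

$$\mathrm{osc}_h^D(s)=\max_{0\le j\le D}\big(\bar W_h(s)-\bar W_{h+j}(s)\big)\ge0 .$$

**Lemma 5.** *For $\eta>0$, the expected number of $D$-cells containing a step $t\le H$ with $\mathrm{osc}_t^D(s_t)>\eta$ is $O(d^6\log(H+D))/\eta$.*

*Proof.* Put $X_t=\mathrm{osc}_t^D(s_t)$. Then

$$\mathbb E[X_{t+1}\mid\mathcal F_t]\ge\max_{0\le j\le D}P_{x_t}(\bar W_{t+1}-\bar W_{t+1+j})\ge X_t-\bar A_t(x_t).$$

Let $I$ be a cell and $I'$ the next one. For $t\ge\min I$, the process $X_t+\sum_{\min I\le h<t}\bar A_h(x_h)$ is a nonnegative submartingale. Doob's inequality gives, for each $t\in I'$,

$$\eta\,\mathbb P\Big(\max_{h\in I}X_h>\eta\Big)\le\sum_{j=0}^{D-1}\mathbb E\big|\bar W_{t+j}(s_t)-\bar W_{t+j+1}(s_t)\big|+\sum_{h\in I\cup I'}\mathbb E\,\bar A_h(x_h).$$

Average over $t\in I'$ and sum over the cells $I$ that meet $[H]$. The first term becomes an average over $j$ of sums bounded by Lemma 4, applied to the shifts of $W$ with $T=H+2D$. The second term totals at most $2$ by (2). ∎

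**Lemma 6 (restarting the clock).** *Fix $h\in\mathbb Z$ and $\ell\ge0$. Let $\tau_1<\tau_2<\cdots$ enumerate a random subset of $[H]$ such that membership of $t$ is $\mathcal F_t$-measurable and consecutive elements differ by more than $\ell$. Then*

$$\mathbb E\sum_i\bar A_{h+\ell}(x_{\tau_i+\ell})\le1+\mathbb E\sum_{i\ge2}\mathrm{osc}_h^{\tau_i-\tau_{i-1}}(s_{\tau_i}).$$

*Proof.* For $t\ge\tau_1$, let $c_t=h+t-\max\{\tau_i:\tau_i\le t\}$. This clock is $\mathcal F_t$-measurable and equals $h+\ell$ at $t=\tau_i+\ell$. So the left side is at most

$$\mathbb E\sum_{t=\tau_1}^{H+\ell}\bar A_{c_t}(x_t)=\mathbb E\sum_{t=\tau_1}^{H+\ell}\big(\bar W_{c_t}(s_t)-\bar W_{c_t+1}(s_{t+1})\big).$$

The sum telescopes except at the times $\tau_i$ with $i\ge2$. Each of these leaves the term $\bar W_h(s_{\tau_i})-\bar W_{h+\tau_i-\tau_{i-1}}(s_{\tau_i})$. The two end terms contribute at most $1$. ∎

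## B Regret Analysis (Proof of Theorem 2)

### B.1 The Successful Event

Let $w_h^k(x)=\beta\|\phi(x)\|_{\Lambda_n^{-1}}$, where $\Lambda_n$ is the final matrix in the call of Algorithm 2 for $(k,h)$.

Fix an integer $n_0=O(d\iota)$ with $(3/2)^{n_0}>(1+n_0\beta^2/\epsilon^2)^d$. A *threshold* is a power of two in $[6\epsilon\sqrt{n_0},1]$. If there is none, then $K<6\sqrt{n_0}$ and the theorem is trivial.

Fix a threshold $u$. On a trajectory of $\pi^k$, call step $t\le H$ *marked* if $w_t^k(x_t)\ge u$ and fewer than $1/u$ earlier steps are marked. Let $\mathbb P_k$ and $\mathbb E_k$ refer to a fresh trajectory of $\pi^k$ from $s_1^k$.

A *mark* is a triple $\xi=(k,t,\mathbf s)$, where $\mathbf s$ is a trajectory of $\pi^k$ on which step $t$ is marked. Its mass is $m(\xi)=\mathbb P_k(\mathbf s)$. We write $k(\xi)=k$, $J(\xi)=(k,t)$ and $x(\xi)=x_t$. The total mass is denoted by $N_u$. Each episode has mass at most $1/u$.

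For an index $J=(k,t)$, abbreviate $w_J=w_t^k$ and $\mathbb V_J(x)=\mathbb V(P_x,V_{t+1}^k)$.

**Lemma 7.** *With probability at least $1-\delta$, the following hold for all $J=(k,t)$.*

*(i) For all $x$, $\ |\phi(x)^\top\theta_t^k-P_xV_{t+1}^k|\le b_t^k(x)\le w_J(x)+3\epsilon$.*

*(ii) For every threshold $u$,*

$$m\Big\{\xi:\ k(\xi)<k,\ \ w_J(x(\xi))\ge u/\sqrt{n_0},\ \ \mathbb V_J(x(\xi))\le u\sqrt K\Big\}=\widetilde O\big(d^6\sqrt K/u\big).$$

The proof is in Section B.4.1. Outside that proof, we fix a complete run of the algorithm on which (i) and (ii) hold. All $V^k$ and $\pi^k$ are then fixed objects, and the only randomness is that of fresh trajectories.

### B.2 Regret Decomposition

**Lemma 8.** *We have $\mathrm{Regret}(K)\le60\sqrt{n_0}+8\sum_uuN_u$, where the sum is over thresholds. Moreover, for each $k$ there is a potential $W^k$ whose drift satisfies $\mathbb V(P_x,V_{t+1}^k)\le36A_t^k(x)$ for all $x$ and $t\in[H]$.*

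*Proof.* By Lemma 7(i),

$$r_t(x)+P_xV_{t+1}^k\le Q_t^k(x)\le r_t(x)+P_xV_{t+1}^k+2b_t^k(x).$$

Since $|V_t^*|\le1$, backward induction gives $V_t^*\le V_t^k\le\max_aQ_t^k$.

The difference $e_t=V_t^k-V_t^{\pi^k}$ lies in $[0,2]$. Along $\pi^k$ it satisfies $e_t(s_t)\le2b_t^k(x_t)+P_{x_t}e_{t+1}$. Unroll this inequality until the first step at which the cumulative bonus exceeds $1$. This gives

$$e_1(s_1^k)\le4\,\mathbb E_k\min\Big\{1,\sum_tb_t^k(x_t)\Big\}.$$

The minimum is at most $15\epsilon\sqrt{n_0}H+2\sum_uu\cdot\#\{\text{steps marked for }u\}$. This is immediate if some threshold $u$ has $1/u$ marked steps. Otherwise every width $w_t^k(x_t)$ is below $1$, and it is either below $12\epsilon\sqrt{n_0}$ or lies in $[u,2u)$ for a threshold for which the step is marked. Summing over $k$ proves the first claim.

For the second claim, observe that

$$V_t^k(s)\ge\min\{1,r_t(x)+P_xV_{t+1}^k\}\ge P_xV_{t+1}^k-|r_t(x)|,\qquad U_t(s)\ge|r_t(x)|+P_xU_{t+1}.$$

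So both $X_t=(V_t^k+U_t+1)/3$ and $U_t$ take values in $[0,1]$ and have nonnegative drift.

The function $f(y)=2y-y^2$ is increasing on $[0,1]$. Hence

$$f(X_t(s))-P_xf(X_{t+1})=f(X_t(s))-f(P_xX_{t+1})+\mathbb V(P_x,X_{t+1})\ge\mathbb V(P_x,X_{t+1}),$$

and the same holds for $U$. Set $W_t^k=(f(X_t)+f(U_t))/2$ for $1\le t\le H+1$, and extend it by $1$ on the left and $0$ on the right. The claim follows from $\mathbb V(P_x,V_{t+1}^k)\le18\,\mathbb V(P_x,X_{t+1})+2\,\mathbb V(P_x,U_{t+1})$. ∎

Let $R=\lceil\sqrt{\log_2H}\rceil$. The next lemma selects a large share of the marks on which cross variances are small.

**Lemma 9 (selection).** *For each threshold $u$, there are a measure $m'\le m$, a state $z(\xi)$ for each mark in its support, sets $G_J\subseteq\mathcal S$, and a function $\rho\ge0$ with $\sum_s\rho(s)\le d$, such that:*

1. *The total mass $N'$ of $m'$ satisfies $N_u=\widetilde O(4^RN')$.*
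2. *For all $J$ and $s$, $\ m'\{J(\xi)=J,\ z(\xi)=s\}\le2\rho(s)\,m\{J(\xi)=J\}$.*
3. *On the support of $m'$, $\ z(\xi)\in G_{J(\xi)}$.*
4. *For all $J$, $\ \sum_{\xi:\,z(\xi)\in G_J}m'(\xi)\,\mathbb V_J(x(\xi))=\widetilde O(d^716^RK)$.*

**Lemma 10.** *For each threshold $u$, $\ uN_u=\widetilde O(d^{10}2^{8R}\sqrt K)$.*

These two lemmas are proved in Sections B.4.2 and B.4.3.

### B.3 Putting All Pieces Together

There are $O(\iota)$ thresholds, and $2^{8R}\le256\cdot2^{8\sqrt{\log_2H}}$. Lemmas 7, 8 and 10 therefore prove Theorem 2. ∎

**Remark 1 (an unknown time-homogeneous reward).** Suppose that each step also yields a random reward in $[0,1]$ with unknown mean $\bar r(x)=\phi(x)^\top\theta_r$, where $\|\theta_r\|_2\le\sqrt d$. Suppose that Assumption 1 holds with $|r_t|+\bar r$ in place of $|r_t|$.

Replace each observed reward by a random bit with that mean. Run Algorithm 2 with these bits in place of $v(s_i')$, and add the resulting estimate and bonus to $Q_h^k$. Both moments of a bit are linear in $\phi$, so Lemma 7 applies to this regression as well. The variance of a bit is at most $\bar r(x)\le U_t(s)-P_xU_{t+1}$. Thus $U$, extended as above, serves as the potential for the second bonus in Lemmas 9 and 10, and Theorem 2 holds unchanged.

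### B.4 Missing Proofs

#### B.4.1 Proof of Lemma 7

Let $\Theta$ be the set of pairs $(\theta,\Sigma)$ whose entries are multiples of $\epsilon^2/d$ in $[-2\beta^2,2\beta^2]$. Let $\mathcal V$ consist of the zero function and all value functions that Algorithm 1 forms from some $h\in[H]$ and some pair in $\Theta$. Then $\log|\Theta|$ and $\log|\mathcal V|$ are $O(d^2\log(\beta dKH))$.

Each event below fails with probability at most $e^{-\lambda}$. A choice $\lambda=O(d^2\log(\beta dKH/\delta))$ makes their total failure probability at most $\delta$. For $C_0$ large enough, $8(1+\lambda)+\sqrt d\le\beta$.

*Part (i).* Fix $v\in\mathcal V$ and run Algorithm 2 on the whole stream of $KH$ transitions. Any call with input $v$ computes a prefix of this run. Put $\psi_i=\phi_i/\sigma_i$ and $\mathbb V_i=\mathbb V(P_{x_i},v)$. For $f\in\{v,v^2\}$, put

$$\zeta_i=\frac{f(s_i')-P_{x_i}f}{2\sigma_i}.$$

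Because $\sigma_i^2\ge4w_i$, we have $|\zeta_i|\,\|\psi_i\|_{\Lambda_{i-1}^{-1}}\le1$. Squaring is $2$-Lipschitz on $[-1,1]$, so $\zeta_i$ has conditional variance at most $1$ whenever $\sigma_i^2\ge\mathbb V_i$.

For a fixed $y\in\mathbb R^d$, let $\mathbf 1_i$ indicate that $\|y\|_{\Lambda_{i-1}}\le1$ and $\sigma_i^2\ge\mathbb V_i$. Since $e^a\le1+a+a^2$ for $|a|\le1$, the exponential of

$$\sum_{i\le n}\mathbf 1_i\big(y^\top\psi_i\zeta_i-(y^\top\psi_i)^2\big)$$

is a supermartingale. By Ville's inequality, this sum is at most $\lambda$ for all $n$, except with probability $e^{-\lambda}$. We require this for all $v$ and $f$, and for all $y$ in a Euclidean net of the unit ball with radius $\frac14(1+KH/\epsilon)^{-1/2}$.

We now show by induction on $n$ that

$$\|\theta_n-\mu^\top v\|_{\Lambda_n}\le\beta,\qquad\|\tilde\theta_n-\mu^\top v^2\|_{\Lambda_n}\le\beta. \tag{6}$$

The case $n=0$ follows from Assumption 2. If (6) holds for all smaller indices, the variance estimate at each $i\le n$ has error at most $3w_i$. Hence

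$$\mathbb V_i\le\sigma_i^2\le\mathbb V_i+7w_i+\epsilon. \tag{7}$$

Let $S=\sum_{i\le n}\psi_i\zeta_i$. Every net point with $\|y\|_{\Lambda_n}\le1$ then has $y^\top S\le1+\lambda$. Since $I\preceq\Lambda_n\preceq(1+KH/\epsilon)I$, some net point is within $\Lambda_n$-distance $1/4$ of $\Lambda_n^{-1}S/(2\|S\|_{\Lambda_n^{-1}})$. It follows that $\|S\|_{\Lambda_n^{-1}}\le4(1+\lambda)$. The estimation error is at most $2\|S\|_{\Lambda_n^{-1}}+\sqrt d\le\beta$, which proves (6).

Rounding changes the prediction and the width by at most $\epsilon$ each. So $w_J+\epsilon\le b_t^k\le w_J+3\epsilon$, and (i) holds whenever $V_{t+1}^k\in\mathcal V$. In that case (6) also shows that the output lies in $\Theta$, so $V_t^k\in\mathcal V$. Backward induction on $t$ completes (i).

*Part (ii).* Fix $u$ and put $u'=u/\sqrt{n_0}\ge6\epsilon$. For a fixed set $E\subseteq\mathcal S\times\mathcal A$, let $C_k$ count the marked steps of the actual episode $k$ with $x_t\in E$.

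We have $uC_k\in[0,1]$, and $e^{-a}\le1-a/2$ on $[0,1]$. So the exponential of $u\sum_{k'<k}(\frac12\mathbb E_{k'}C_{k'}-C_{k'})$ is a supermartingale. Except with probability $e^{-\lambda}$, for all $k$,

$$m\{k(\xi)<k,\ x(\xi)\in E\}\le2\sum_{k'<k}C_{k'}+2\lambda/u. \tag{8}$$

We require (8) for all thresholds and all sets $E=\{x:b(x)\ge u',\ \mathbb V(P_x,v)\le u\sqrt K\}$, where $v\in\mathcal V$ and $b$ is the bonus of a pair in $\Theta$.

Now take $b=b_t^k$ and $v=V_{t+1}^k$. A sample $i$ of $\mathcal D^k$ with $x_i\in E$ has $w_i\ge w_J(x_i)\ge u'/2\ge\epsilon$. By (7),

$$\|\psi_i\|^2_{\Lambda_{i-1}^{-1}}\ge\frac{w_i^2}{\beta^2(u\sqrt K+8w_i)}\ge\frac u{20\beta^2n_0\sqrt K}.$$

On the other hand, $\sum_i\min\{1,\|\psi_i\|^2_{\Lambda_{i-1}^{-1}}\}\le2\log\det\Lambda_n=O(d\iota)$. So there are $\widetilde O(d^6\sqrt K/u)$ such samples. Since $b_t^k\ge w_J$, inequality (8) gives (ii). ∎

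#### B.4.2 Proof of Lemma 9

Write $N=N_u$ and $L=\lceil\log_2H\rceil$. If $N\le4LK$, take $m'=m$, let $z$ be constant, let $\rho$ be the indicator of its value, and let $G_J=\mathcal S$. Property 4 then holds because $\mathbb V_J\le1$. So assume that $N>4LK$.

*Step 1: anchors.* In episode $k$, for $t>L$ and $0\le\ell\le L$, put

$$p_t^\ell=\mathbb P_k(t\text{ is marked}\mid\mathcal F_{t-\ell}).$$

Marks with $t\le L$ have mass at most $LK$. For each $\ell\in[L]$, marks with $p_t^\ell<1/H$ have mass at most $K$. Discarding all of these leaves mass at least $N/2$.

A remaining mark has $p_t^0=1$ and $p_t^L\ge2^{-L}$. Hence $p_t^\ell\le2p_t^{\ell+1}$ for some $\ell<L$. By the pigeonhole principle, there are $\ell<L$, a number $p\in\{1,\frac12,\dots,2^{-L}\}$ and a residue $a$ such that the marks satisfying

$$L<t\le H,\qquad t\equiv a\pmod L,\qquad p/2<p_t^\ell\le p,\qquad p_t^\ell\le2p_t^{\ell+1} \tag{9}$$

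have mass at least $N/(4L^3)$.

Call step $\tau$ an *anchor* if $t=\tau+\ell$ satisfies (9), whether or not $t$ ends up marked. This event is $\mathcal F_\tau$-measurable. Anchors satisfy $\tau\ge2$ and are at least $L>\ell$ steps apart. Let $n$ be the expected number of anchors, summed over the episodes. Then $pn\ge N/(4L^3)$.

*Step 2: profiles.* Let $\Delta=2^R$, so that $\Delta^R\ge H$. A *level-$r$ cell* is a $\Delta^r$-cell. For an anchor $\tau$, let $c_r(\tau)$ count the anchors $\tau'\le\tau$ in its level-$r$ cell. The *profile* of $\tau$ is the sequence $(\lfloor\log_\Delta c_r(\tau)\rfloor)_{r\in[R]}$.

A profile is nondecreasing with values in $\{0,\dots,R\}$, so there are at most $\binom{2R}R\le4^R$ profiles. Choose a profile $\kappa$ whose expected count $n'$, summed over the episodes, is at least $n/4^R$. Call its anchors *selected*. Being selected is again $\mathcal F_\tau$-measurable. For every $r\in[R]$:

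- (P1) A level-$r$ cell contains at most $\Delta^{\kappa_r+1}$ selected anchors.
- (P2) A level-$r$ cell that contains a selected anchor contains at least $\Delta^{\kappa_r}$ anchors. So the expected number of such cells, summed over the episodes, is at most $n/\Delta^{\kappa_r}$.

*Step 3: good states.* Choose $B=O(d^6\log(2H))$ so that the bound in Lemma 5 is at most $B/\eta$ for all $D\le\Delta^R$. Put

$$\eta_r=\frac{2R\,\Delta^{\kappa_r+1}KB}{n'}.$$

For $J=(k,t)$, define

$$G_J=\big\{s:\ \mathrm{osc}_{t-\ell}^{\Delta^r}(s)\le\eta_r\text{ for all }r\in[R]\big\},$$

where the oscillation is that of the potential $W^k$ from Lemma 8.

Call a selected anchor $\tau$ in episode $k$ *good* if $s_\tau\in G_{(k,\tau+\ell)}$. By Lemma 5 and (P1), the expected number of selected anchors that are not good is at most

$$\sum_{r=1}^R\Delta^{\kappa_r+1}\frac{KB}{\eta_r}=\frac{n'}2 .$$

Let $m'$ be the restriction of $m$ to the marks for which $t-\ell$ is a good anchor, and let $z(\xi)=s_{t-\ell}$. Property 3 holds by construction. Property 1 follows from

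$$N'\ge\frac p2\cdot\frac{n'}2\ge\frac N{16L^34^R}.$$

For property 2, take $\rho(s)=\max_xP_x(s)$, which has total mass at most $d$ by Lemma 1. By (9), and since $p_t^{\ell+1}$ is $\mathcal F_{t-\ell-1}$-measurable,

$$m'\{J(\xi)=(k,t),\ z(\xi)=s\}\le2\,\mathbb E_k\big[\mathbf 1\{s_{t-\ell}=s\}\,p_t^{\ell+1}\big]\le2\rho(s)\,\mathbb P_k(t\text{ is marked}).$$

*Step 4: cross variances.* Fix $J=(k,t)$. For every episode $k'$, apply Lemma 6 under $\mathbb P_{k'}$, with the potential $W^k$ and $h=t-\ell$, to the selected anchors whose state lies in $G_J$.

Consider two consecutive such anchors, and let $r\ge1$ be the lowest level at which they share a cell. Their distance is at most $\Delta^r$, so their term in Lemma 6 is at most $\eta_r$. A level-$r$ cell has $\Delta$ subcells, so it is charged in this way for at most $\Delta$ pairs. By (P2),

$$\sum_{\xi:\,z(\xi)\in G_J}m'(\xi)\,\bar A_t^k(x(\xi))\le K+\Delta\sum_{r=1}^R\frac{n\,\eta_r}{\Delta^{\kappa_r}}\le K\big(1+2R^2\Delta^24^RB\big).$$

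Finally, $\mathbb V_J\le36A_t^k\le O(d)\,\bar A_t^k$ by Lemma 8 and (3). Since $\Delta^2=4^R$, this gives property 4. ∎

#### B.4.3 Proof of Lemma 10

Take the objects of Lemma 9. If $uN'<4dn_0^2$, property 1 already gives the claim. So assume that $uN'\ge4dn_0^2$.

Draw a state $s$ with probability $m'\{z=s\}/N'$. Then draw marks $\xi_1,\dots,\xi_{n_0}$ independently from $m'$ conditioned on $z=s$.

Call $s$ *heavy* if $m'\{z=s\}\ge N'\rho(s)/(2d)$. Since $\sum_s\rho(s)\le d$, the drawn state is heavy with probability at least $1/2$. For heavy $s$, property 2 gives

$$\mathbb P\big(J(\xi_i)=J\mid s\big)\le\frac{4d\;m\{J(\xi)=J\}}{N'}. \tag{10}$$

In particular, each episode has conditional probability at most $4d/(uN')\le n_0^{-2}$. So, with probability at least $1/4$, the state is heavy and the $n_0$ marks come from distinct episodes.

In that case, order the marks by episode. Each of them satisfies $w_{J(\xi)}(x(\xi))\ge u$. Lemma 2 therefore provides two indices $i,j$ with

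$$k(\xi_i)<k(\xi_j),\qquad w_{J(\xi_j)}(x(\xi_i))\ge u/\sqrt{n_0}.$$

Also $z(\xi_i)=z(\xi_j)\in G_{J(\xi_j)}$ by property 3. In other words, $\xi_i\in\mathcal B_{J(\xi_j)}$, where for $J=(k,t)$ we define

$$\mathcal B_J=\big\{\xi:\ k(\xi)<k,\ \ w_J(x(\xi))\ge u/\sqrt{n_0},\ \ z(\xi)\in G_J\big\}.$$

The marks are exchangeable, and $\xi_1$ has law $m'/N'$. A union bound over pairs and (10) yield

$$\frac1{4n_0^2}\le\mathbb P\big(s\text{ is heavy},\ \xi_1\in\mathcal B_{J(\xi_2)}\big)\le\frac{4dN_u}{N'^2}\max_Jm'(\mathcal B_J). \tag{11}$$

Split $\mathcal B_J$ according to whether $\mathbb V_J(x(\xi))\le u\sqrt K$. Lemma 7(ii) bounds the mass of the first part. Property 4 and Markov's inequality bound the mass of the second. Together they give

$$m'(\mathcal B_J)=\widetilde O\big(d^716^R\sqrt K/u\big).$$

Substitute this into (11), and use $n_0=O(d\iota)$ and $N_u^2=\widetilde O(16^RN'^2)$. The result is $uN_u=\widetilde O(d^{10}256^R\sqrt K)$. ∎

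## C Lower Bound (Proof of Theorem 1)

The symbols introduced in this appendix are local to it. Throughout, $H$ is sufficiently large. We prove part (a) first.

### C.1 The Hard Instances

**Parameters.** Let

$$\gamma=\tfrac1{50},\qquad R=\big\lfloor\tfrac12\sqrt{\log_2H}\big\rfloor-1,\qquad T=4^R.$$

A *type* is a subset of $[R]$ of size $\lfloor R/2\rfloor$. The number $M$ of types satisfies $2^R/(R+1)\le M\le2^R$. In particular, $\sqrt M\ge2^{\frac15\sqrt{\log_2H}}$. Distinct types $i,j$ have $|j\setminus i|\ge1$. Set

$$N=MT^R,\qquad\alpha=\frac\gamma N,\qquad\varepsilon=\gamma\min\Big\{1,\sqrt{M/K}\Big\},$$

and for $r\in[R]$ set

$$D_r=T^{2r-1},\qquad p_r=\frac\gamma{RT^{r-1}}.$$

An instance is indexed by a vector $\sigma$ with one sign $\sigma_j\in\{\pm1\}$ for each type $j$.

**Schedules.** Assign to the types the distinct starting steps $t_j\in\{1+2nT^{2R}:0\le n<M\}$, and let

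$$B_j=\Big\{t_j+\sum_{r=1}^Ra_r\,T^{\,2r-1-\mathbf 1\{r\in j\}}\ :\ a_1,\dots,a_R\in\{0,\dots,T-1\}\Big\}.$$

Then $|B_j|=T^R$ and $B_j\subseteq[t_j,t_j+T^{2R})$. The union $B$ of these sets has $N$ elements. It lies in $[H-2]$, because $2MT^{2R}+2\le2^{4(R+1)^2}\le H$. Reading off digits in base $T$ gives two properties.

- (S1) If $r\in j$, then $B_j$ is covered by $T^{R-r}$ intervals of $D_r$ steps.
- (S2) If $r\notin j$, then an interval of $\ell$ steps contains at most $(\ell/D_r+2)\,T^{r-1}$ elements of $B_j$.

For (S1), fix $a_{r+1},\dots,a_R$. For (S2), note that the value of $\lfloor(h-t_j)/D_r\rfloor$ determines $a_r,\dots,a_R$.

**States.** There are four kinds of states:

- *hub* states, namely the initial state $o$ and one state $z_j$ for each type $j$;
- *delay* states $y_1,\dots,y_R$;
- an absorbing *sink*;
- *counter* states $(q,c)$, where $q$ is one of the first $\lceil2\log_2H\rceil$ primes and $c\in\mathbb Z/q\mathbb Z$.

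Outside the hub, actions have no effect. The state $y_r$ moves to $o$ with probability $1/D_r$ and otherwise stays. The state $(q,c)$ moves to $(q,c+1)$. Counting with cycles of coprime lengths is a classical device (Stockmeyer and Meyer, 1973).

**Actions.** At every hub state, the learner may *wait*, which leads to $o$. It may also *pull* a pair $(i,e)$, where $i$ is a type and $e\in\{\pm1\}$. A pull leads to

$$\begin{array}{ll}
z_j & \text{with probability }\ \alpha\big(1+\varepsilon e\sigma_j+M|j\setminus i|\big),\ \text{ for each type }j,\\[2pt]
y_r & \text{with probability }\ p_r,\ \text{ for each }r\notin i,\\[2pt]
\text{the sink} & \text{with probability }\ \alpha,
\end{array}$$

and otherwise to $o$. The probability of $o$ is at least $1/2$.

At $z_j$ there is also an action $\mathrm{cash}_t$ for each $t$ with $t-1\in B_j$. It chooses $q$ uniformly and moves to $(q,\,t+1-H)$. At a hub state, any action not listed acts as waiting.

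**Reward.** We set $r_h=0$ for $h<H$ and $r_H(s,a)=g(s)$. Here $g(q,0)=1$, $g(q,c)=0$ for $c\ne0$, and $g=1/2$ on all other states. Assumption 1 holds.

**Linearity.** Let $\mathcal S_0$ be the set of all states other than the $z_j$. Its size is $O(\log^2H\log\log H)$. Every action other than a pull has a next-state distribution supported on $\mathcal S_0$.

The pull $(i,e)$ has distribution $P^0+eP^\sigma+\sum_{r\notin i}P^r$. Here $P^0$ is a fixed probability vector, and

$$P^\sigma=\alpha\varepsilon\sum_j\sigma_j(\delta_{z_j}-\delta_o),\qquad P^r=p_r(\delta_{y_r}-\delta_o)+\alpha M\sum_{j\ni r}(\delta_{z_j}-\delta_o).$$

Take as columns of $\mu$ the vectors $\delta_s$ for $s\in\mathcal S_0$, the vectors $P^0$ and $P^\sigma$, and the vectors $\sqrt R\,P^r$ for $r\in[R]$. Each has $\ell_1$ norm at most $1$. The corresponding feature vectors do not depend on $\sigma$ and have squared norm at most $3$.

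Append one feature coordinate equal to $g(s)$, with a zero column in $\mu$, so that the reward is linear. Let $d_0$ be the resulting dimension. Halve the features, double $\mu$, and pad with zeros to dimension $d$. Since $4d_0\le\log^3H\le d$, Assumption 2 holds. The reward parameter has norm at most $2$.

### C.2 The Regret of One Episode

Call a pull at a step in $B_j$ *correct* if its sign is $e=\sigma_j$.

**Lemma 11.** *Let $X^+$ be the expected number of correct pulls of a policy $\pi$. Then*

$$V_1^*(o)-V_1^\pi(o)\ge\frac{\gamma\varepsilon}4\Big(1-9\gamma-\frac{X^+}N\Big).$$

*Proof.* If $\mathrm{cash}_t$ is taken at step $t'<H$, then the counter equals $t-t'$ modulo $q$ at step $H$. So the payoff is $1$ if $t'=t$. Otherwise $t-t'$ has at most $\log_2H$ prime divisors, and the expected payoff is at most $1/2$. Waiting until the end pays $1/2$. Consequently,

$$V_{h+1}^*(z_j)=1\ \text{ if }h\in B_j,\qquad V_{h+1}^*(z_j)=V_{h+1}^*(o)\ \text{ otherwise}. \tag{12}$$

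Say that a *hit* occurs when a pull at a step in $B_j$ leads to $z_j$. Starting from $o$ at any step, every policy has value at most $\frac12+\frac12\mathbb P(\text{hit})$.

*Step 1: the wrong type can be used only rarely.* Fix a type $j$ and an index $r\in j$, and consider an interval of $D_r$ steps. Between two pulls that lead to $y_r$, the process must leave $y_r$. The expected number of exits from $y_r$ during the interval is at most $1$. So the expected number of pulls in the interval that lead to $y_r$ is at most $2$.

Hence the expected number of pulls $(i,e)$ with $r\notin i$ in the interval is at most $2/p_r$. By (S1), their expected number on $B_j$ is at most $2RT^{R-1}/\gamma$. Summing over $r\in j$ and over $j$ gives

$$M\cdot\mathbb E\sum_j\ \sum_{\text{pulls }(i,e)\text{ on }B_j}|j\setminus i|\ \le\ \frac{2MR^2}{\gamma T}\,N\ \le\ \gamma N .$$

The last inequality holds for large $R$, because $M/T\le2^{-R}$.

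Let $X\le N$ be the expected number of pulls at steps in $B$. Then $\mathbb P(\text{hit})\le\alpha\big((1+\varepsilon)X+\gamma N\big)$, and so

$$V_1^\pi(o)\le\frac12+\frac\gamma2\Big(\frac XN+2\gamma\Big). \tag{13}$$

The same argument applies from any starting step. It shows that $V_h^*(o)\le3/4$ for all $h$.

*Step 2: the right type can be used almost always.* Consider the following policy. After a hit, it immediately takes the matching cash action. Otherwise it pulls $(j,\sigma_j)$ whenever it is in the hub at a step of $B_j$, and it waits at all other steps. It can miss a step of $B$ for three reasons.

- It has already had a hit or reached the sink. This has probability at most $3\alpha N=3\gamma$.
- It is in a delay that began during an earlier schedule. No pull is made in the $T^{2R}$ steps before $t_j$, so this has probability at most $(1-1/D_R)^{T^{2R}}\le e^{-T}\le\gamma$.
- It is in a delay that began during the current schedule $B_j$. Such a delay is at some $y_r$ with $r\notin j$ and has mean length $D_r$. By (S2), it covers at most $3T^{r-1}$ steps of $B_j$ in expectation. The expected total is at most $N\sum_r3p_rT^{r-1}=3\gamma N$.

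So this policy makes at least $(1-7\gamma)N$ pulls in expectation. Each pull is a hit with probability at least $\alpha$, and there is at most one hit. Therefore $V_1^*(o)\ge\frac12+\frac\gamma2(1-7\gamma)$. Together with (13),

$$V_1^*(o)-V_1^\pi(o)\ge\frac\gamma2\Big(1-9\gamma-\frac XN\Big). \tag{14}$$

*Step 3: wrong signs are costly.* Let $h\in B_j$, let $s$ be a hub state, and let $i$ be any type. By (12),

$$Q_h^*\big(s,(i,\sigma_j)\big)-Q_h^*\big(s,(i,-\sigma_j)\big)=2\alpha\varepsilon\big(1-V_{h+1}^*(o)\big)\ge\frac{\alpha\varepsilon}2 .$$

Since $V_1^*(o)-V_1^\pi(o)=\mathbb E_\pi\sum_h\big(V_h^*(s_h)-Q_h^*(x_h)\big)$, we get

$$V_1^*(o)-V_1^\pi(o)\ge\frac{\gamma\varepsilon}2\cdot\frac{X-X^+}N. \tag{15}$$

Adding $\varepsilon$ times (14) to (15), and using $1+\varepsilon\le2$, proves the lemma. ∎

### C.3 The Information in One Episode

Fix an algorithm, and let $\mathbb P_\sigma$ be the law of its $K$ episodes. Let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped.

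**Lemma 12.** *For every $\sigma$, $\ \sum_j\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_{\sigma^j})\le13K\varepsilon^2$.*

*Proof.* Flipping $\sigma_j$ affects only the pulls, where it moves probability $2\alpha\varepsilon$ between $z_j$ and $o$. Under a pull of type $i$, the state $z_i$ has probability at least $\alpha/2$. Every other $z_j$ has probability at least $\alpha M$, and $o$ has probability at least $1/2$.

Bound the KL divergence by the $\chi^2$ divergence. The sum over $j$ of the divergences for one pull is then at most

$$4\alpha^2\varepsilon^2\Big(\frac2\alpha+\frac{M-1}{\alpha M}+2M\Big)\le13\alpha\varepsilon^2 .$$

Each pull reaches the sink with probability $\alpha$, so an episode has at most $1/\alpha$ pulls in expectation. The chain rule for KL divergence finishes the proof. ∎

### C.4 Putting All Pieces Together

*Terminal reward.* We use Assouad's argument. Let $Y_j^e$ be the fraction of the $KT^R$ pairs (episode, step in $B_j$) at which the algorithm pulls with sign $e$. Since $Y_j^{+1}+Y_j^{-1}\le1$,

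$$\mathbb E_\sigma Y_j^{\sigma_j}+\mathbb E_{\sigma^j}Y_j^{-\sigma_j}\le1+\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^j}).$$

By Lemma 12, Pinsker's inequality and concavity, the average over $j$ of these total variation distances is at most $\sqrt{13K\varepsilon^2/(2M)}\le3\gamma$.

Draw $\sigma$ uniformly. The mean of $X^+/N$ over $\sigma$ and over the episodes is then at most $\frac12+\frac{3\gamma}2$. By Lemma 11, some $\sigma$ satisfies

$$\mathbb E_\sigma\,\mathrm{Regret}(K)\ge\frac{\gamma\varepsilon K}4\Big(\frac12-\frac{21\gamma}2\Big)\ge\frac{\gamma^2}{16}\min\big\{K,\sqrt{MK}\big\}.$$

This proves part (a).

*Signed reward.* Remove the terminal reward, and add three states $c_0,c_{1/2},c_1$. At every old state $s$, add an action *claim*, which pays $g(s)/2$ and moves to $c_{g(s)}$. At $c_v$, every action pays $-v/2$ and moves to $c_0$. All other rewards are zero.

This reward is time-homogeneous, and its absolute values sum to at most $1$ on every trajectory. The linear representation is as before, with the new states added to $\mathcal S_0$ and the new reward as the appended feature coordinate.

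The return is $g(s_H)/2$ if the first claim is made at step $H$, and it is zero otherwise. So the optimal value is half of that in part (a).

An algorithm for this instance can be simulated on the instance of part (a). Follow it until it claims, then act arbitrarily and supply the known transitions among the states $c_v$. Since $g\ge0$, the simulation earns at least twice the algorithm's return. The algorithm's regret is therefore at least half the regret of the simulation, and part (b) follows from part (a). ∎
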